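# The Convergence Exponents of Han's Hybrid Generalized Proximal Point Algorithm for Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han's hybrid algorithm (J. Global Optim. 26 (2003) 125) follows an inexact Bregman proximal step by a Euclidean projection step. We determine how fast it converges on monotone, locally Lipschitz complementarity problems that satisfy a local error bound. This class contains all solvable monotone linear complementarity problems (LCPs). With the entropy kernel, the distance to the limit is always $O(k^{-1/3})$, and it can have exact order $k^{-p}$ if and only if $p\in[1/3,1/2]\cup[1,\infty)$. We obtain a similar classification for power kernels. Slow convergence is typical: if a monotone LCP has a unique solution, which is strictly complementary, nonzero and on the boundary, then the exact entropic iteration with a constant parameter has order exactly $k^{-1/2}$ from almost every starting point. A longer projection step, which needs no further function values, makes the entropic iteration converge linearly whenever its limit is strictly complementary.

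**AMS subject classifications:** 90C33, 65K15, 90C30

**Key words:** Bregman functions; Complementarity problems; Error bounds; Proximal point algorithms; Rate of convergence

## 1. Introduction

Given $F:R^n_+\to R^n$, the complementarity problem asks for a vector $x^*$ with

$$x^*\ge0,\qquad F(x^*)\ge0,\qquad\langle x^*,F(x^*)\rangle=0.\tag{1}$$

This is the variational inequality on the nonnegative orthant. It is an LCP when $F$ is affine.

Generalized proximal point algorithms [4, 5] encode the constraints in a Bregman function $h$, so that each subproblem is a system of equations. The hybrid version of Solodov and Svaiter [16] tolerates relative errors but has to invert $\nabla h$. Han [9] avoided this inversion. His algorithm computes $y^k>0$ from

$$c_k\big(F(y^k)+\nabla h(y^k)-\nabla h(x^k)\big)+y^k-x^k=e^k,\qquad\|e^k\|\le\sigma\|x^k-y^k\|,\tag{2}$$

and then takes the Euclidean step

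$$x^{k+1}=tx^k+(1-t)\big[x^k-\lambda_kF(y^k)\big]_+,\qquad\lambda_k=\frac{\langle F(y^k),x^k-y^k\rangle}{\|F(y^k)\|^2}.\tag{3}$$

Thus the length of a Euclidean step is dictated by a Bregman subproblem. What rate of convergence does this combination produce? To our knowledge, no rate has been established for it.

Rates are known for each geometry separately. Under a local error bound, the Euclidean proximal point and extragradient methods converge linearly [17]. For Bregman methods, Azizian et al. [2] assume a local strong monotonicity condition. They obtain the rate $O(1/k)$ for the entropy at boundary solutions, and a linear rate along sharp directions. See [7, 11] for recent analyses of related Bregman iterations. The step length in (3) is that of Iusem and Svaiter [10]. Solodov and Svaiter [15] observed that it can be very short near a boundary solution, and longer steps were proposed in [15, 18].

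In this paper we answer the question for monotone, locally Lipschitz $F$ under a local error bound. For the entropy, which is the kernel implemented in [9], the distance $r_k$ from $x^k$ to the limit $x^*$ behaves as follows.

- If $F(x^*)=0$, then $r_k=O(1/k)$.
- If $F(x^*)\ne0$, then either the convergence is linear, or $r_k$ lies between constant multiples of $k^{-1/2}$ and $k^{-1/3}$.
- Every exponent in $[1/3,1/2]\cup[1,\infty)$ occurs for a strongly monotone diagonal LCP with at most three variables.

The attainable exponents therefore form two intervals with a gap between them. Sharpness, which accelerates the methods of [2], slows this one down. For LCPs with a unique solution satisfying $x^*\ne0\ne F(x^*)$, exact steps and constant $c_k$, we show that linear convergence occurs only on a null set of starting points. The lower bound $k^{-1/2}$ comes from a local mechanism that is present for every differentiable convex kernel.

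The upper bound is the harder part. The step length vanishes at the spurious stationary points of [6], which are not solutions. We show that the iterates keep away from these points on the scale of $r_k$.

Section 2 collects the assumptions and two elementary facts. Section 3 proves the rates, and Section 4 shows that they are sharp. Section 5 modifies the projection step, and Section 6 treats the first test problem of [9]. Section 7 contains concluding remarks.

We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ for all large $k$, and $a_k\asymp b_k$ if this holds in both directions. Constants may depend on the problem and on the run. Linear convergence means R-linear convergence. We often drop the index $k$ and mark the next iterate by a superscript $+$.

## 2. Preliminaries

Let $S$ be the solution set of (1). We use two assumptions.

**A1.** $F$ is monotone and locally Lipschitz on $R^n_+$, and $S\neq\emptyset$.

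**A2.** Every solution has a neighborhood in $R^n_+$ on which $\operatorname{dist}(x,S)\le\kappa\|\min\{x,F(x)\}\|$ for some constant $\kappa$.

Assumption A2 holds when $F$ is affine [13]. It also holds when $F$ is strongly monotone and locally Lipschitz [8].

Our kernels are $h_\beta(x)=\sum_i\theta(x_i)$, where $\theta''(s)=s^{-\beta}$ and $1\le\beta<2$. The entropy is the case $\beta=1$. Under A1, equation (2) with $h=h_\beta$ and $e^k=0$ has a unique solution. Indeed, its operator is strongly monotone and maximal [14], and $h_\beta$ has no subgradient on the boundary.

For $x^*\in S$, put $s^*=F(x^*)$ and

$$B=\{i:x_i^*>0\},\qquad N=\{i:s_i^*>0\},\qquad J=\{i:x_i^*=s_i^*=0\},\qquad K=B\cup J.$$

The solution is *strictly complementary* if $J=\emptyset$. Given a sequence $\{x^k\}$, we write

$$r_k=\|x^k-x^*\|,\qquad W_k=\sum_{i\in N}x_i^k,\qquad\zeta_k=\|x_K^k-x_K^*\|.$$

Note that $r_k\asymp W_k+\zeta_k$.

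**LEMMA 2.1.** *Let $0<a_k\to0$ and $p>0$. If $a_k-a_{k+1}\lesssim a_k^{1+p}$, then $a_k\gtrsim k^{-1/p}$. If $a_k-a_{k+1}\gtrsim a_k^{1+p}$, then $a_k\lesssim k^{-1/p}$.*

*Proof.* The increments of $a_k^{-p}$ are eventually bounded above in the first case, and bounded below by a positive constant in the second. □

The next lemma is known; see [3] for its second part.

**LEMMA 2.2.** *Suppose that $x^k\to x^*\in S$, that $x^k\ne x^*$, and that $\|x^k-v\|$ is nonincreasing for each $v\in S$. Then $r_k\le2\operatorname{dist}(x^k,S)$. Moreover, there are numbers $\varepsilon_k\downarrow0$ such that*

$$\langle x^k-x^*,v-x^*\rangle\le\varepsilon_kr_k\|v-x^*\|\qquad\forall v\in S.$$

*Proof.* We have $\|x^*-v\|\le\|x^k-v\|$. The triangle inequality gives the first claim, and squaring gives $\langle x^k-x^*,v-x^*\rangle\le r_k^2/2$. Hence $\limsup\langle(x^k-x^*)/r_k,w\rangle\le0$ for each unit vector $w=(v-x^*)/\|v-x^*\|$. These vectors form a totally bounded set, so the bound is uniform in $w$. □

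## 3. The algorithm and its rate of convergence

**Algorithm** (Han [9]).

**S0.** Choose a differentiable convex function $h$ on the open orthant, numbers $0<\underline c\le\bar c$, $t\in(0,1)$, $\sigma\in[0,1)$, and a point $x^0>0$.

**S1.** Stop if $F(x^k)=0$. Otherwise choose $c_k\in[\underline c,\bar c]$ and find $y^k>0$ satisfying (2).

**S2.** Compute $x^{k+1}$ from (3) and return to S1.

We consider infinite runs, and put

$$g^k=F(y^k),\qquad d^k=x^k-y^k,\qquad E_k=\langle g^k,d^k\rangle,\qquad\bar\lambda=\bar c/(1-\sigma).$$

Here $d^k\ne0$, since otherwise (2) would give $F(x^k)=0$. In coordinates, (3) reads

$$x_i^+=x_i-(1-t)\min\{x_i,\lambda g_i\}.\tag{4}$$

In particular, $x_i^+\ge tx_i>0$ and $|x_i^+-x_i|\le(1-t)\lambda|g_i|$.

We start with the basic estimates, which are essentially those of [9].

**LEMMA 3.1.** *Under A1, the following hold.*

1. *$\|d\|^2\le\bar\lambda E$, $\ E\le\langle F(x),d\rangle$, $\ \lambda\le\bar\lambda$, and $\|x^+-x\|\le(1-t)E/\|g\|\le\|d\|$.*
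2. *For every $u\ge0$,*
$$\|x^+-u\|^2\le\|x-u\|^2-(1-t)\lambda\big(E+2\langle F(u),y-u\rangle\big).\tag{5}$$
3. *The sequences $\{x^k\}$ and $\{y^k\}$ are bounded, and $E_k\to0$.*

*Proof.* Put $A=\langle\nabla h(x)-\nabla h(y),d\rangle+\|d\|^2/c$, so that $A\ge\|d\|^2/c$. By (2),

$$(1-\sigma)A\le E\le(1+\sigma)A.\tag{6}$$

This gives the first inequality of part 1, and monotonicity gives the second. The others follow from $E\le\|g\|\|d\|$ and (4).

Since $\lambda\|g\|^2=E$,

$$\|[x-\lambda g]_+-u\|^2\le\|x-u-\lambda g\|^2=\|x-u\|^2-\lambda E-2\lambda\langle g,y-u\rangle.$$

Monotonicity of $F$ and convexity of the squared norm now give (5).

For $u\in S$ we have $\langle F(u),y-u\rangle\ge0$. Hence $\|x^k-u\|$ is nonincreasing and $\sum\lambda_kE_k<\infty$. Part 1 gives $\|d\|\le\bar\lambda\|F(x)\|$, so $y^k$ and $g^k$ are bounded. Finally, $\lambda E=E^2/\|g\|^2$ shows that $E_k\to0$. □

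**LEMMA 3.2.** *Under A1, let $h=h_\beta$. Then $y_i\asymp x_i$, and*

$$d_i=D_i(g_i-e_i/c),\qquad D_i=(\xi_i^{-\beta}+1/c)^{-1}\asymp x_i^\beta,\tag{7}$$

*where $\xi_i$ lies between $x_i$ and $y_i$. Moreover,*

$$E_k\asymp\Psi(x^k),\qquad\text{where}\quad\Psi(x)=\sum_ix_i^\beta F_i(x)^2.\tag{8}$$

*Proof.* By (2), the difference $\theta'(x_i)-\theta'(y_i)$ is bounded. If $R$ bounds all the coordinates, its absolute value is at least $R^{1-\beta}|\log(x_i/y_i)|$. Thus $y_i\asymp x_i$, and (7) follows from the mean value theorem.

By (6), $E\asymp A=\sum d_i^2/D_i$. Since $F_i(x)=d_i/D_i+O(\|d\|)$, we get $\sum D_iF_i(x)^2\lesssim E$. Conversely,

$$E\le\langle F(x),d\rangle\le\Big(\sum D_iF_i(x)^2\Big)^{1/2}A^{1/2}.\qquad\square$$

The convergence theorem of [9] is stated for paramonotone mappings. At the boundary it appeals to results of [5] that concern a different iteration. We use instead the following direct argument for the orthant.

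**LEMMA 3.3.** *Under A1, with $h=h_\beta$, the sequence $\{x^k\}$ converges to a solution.*

*Proof.* Let $\bar x$ be a cluster point. By (8), $\bar x_iF_i(\bar x)=0$ for all $i$. Suppose that $F_i(\bar x)<0$ for some $i$, so that $\bar x_i=0$.

Since $d^k\to0$, there are $\delta,\gamma>0$ and $k_0$ with two properties. All steps from $k_0$ on have length at most $\delta/4$, and

$$x_i^{k+1}\ge x_i^k+\gamma\|x^{k+1}-x^k\|\qquad\text{if }k\ge k_0\text{ and }\|x^k-\bar x\|\le\delta.$$

Take $k>k_0$ with $\|x^k-\bar x\|\le\delta/4$. If the sequence has stayed within $\delta$ of $\bar x$ since $k_0$, then $x_i^k\ge x_i^{k_0}$. Otherwise it has travelled at least $\delta/2$ since it last entered this ball, and $x_i^k\ge\gamma\delta/2$. This contradicts $\bar x_i=0$.

Hence $\bar x\in S$. Since $\|x^k-\bar x\|$ is nonincreasing, $x^k\to\bar x$. □

Now fix $x^*\in S$, and let $L$ be a Lipschitz constant of $F$ on a sufficiently large bounded set. For any kernel, Lemma 3.1 gives

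$$E\le\langle s^*,x-y\rangle+Lr\|d\|\le\langle s^*,x\rangle+Lr\sqrt{\bar\lambda E}.$$

Consequently,

$$\|d\|^2\lesssim E\lesssim W+r^2,\qquad\|g_K\|\lesssim r+\sqrt W.\tag{9}$$

If $N\ne\emptyset$ and $r$ is small, then $g$ is close to $s^*$. By (4), there is then a constant $\gamma\in(0,1)$ such that

$$\lambda\asymp E,\qquad\gamma\min\{W,\lambda\}\le W-W^+\lesssim\lambda.\tag{10}$$

For small $r$, the constants in (9) and (10) are independent of $h$.

**LEMMA 3.4.** *Under A1, let $x^*\in S$ satisfy $F(x^*)\ne0$. There is a number $\varrho>0$, independent of the kernel, with the following property. If $r_j\le\varrho$ and $W_j\le\zeta_j$ for some $j$, then $r_k\gtrsim k^{-1/2}$. If also $r_k\to0$, then $W_k=o(r_k^p)$ for every $p$.*

*Proof.* Since $r_k$ is nonincreasing, we may assume that $r_k\to0$. Put $\omega=\min\{1,\lambda/W\}$.

Suppose that $W\le\zeta$ and that $r$ is small. By (9) and (10), $\|g_K\|\lesssim\sqrt\zeta$ and $\lambda\lesssim\zeta$. Also $\lambda\le\zeta\lambda/W$, so $\lambda\lesssim\zeta\omega$. Therefore

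$$\zeta^+\ge\zeta(1-C\sqrt\zeta\,\omega),\qquad W^+\le W(1-\gamma\omega).\tag{11}$$

For each $p\ge1$, once $r$ is small enough, it follows that

$$\frac{W^+}{(\zeta^+)^p}\le\Big(1-\frac{\gamma\omega}2\Big)\frac W{\zeta^p}.\tag{12}$$

The case $p=1$ determines $\varrho$ and shows that $W_k\le\zeta_k$ for all $k\ge j$.

Since $\zeta_k\to0$, (11) forces $\sum\omega_k=\infty$. Hence (12) gives $W_k/\zeta_k^p\to0$ for every $p$. Taking $p=2$ in (9) and (10), we obtain

$$\zeta-\zeta^+\le\lambda\|g_K\|\lesssim\zeta^3.$$

Lemma 2.1 completes the proof. □

In the next two lemmas, A1 and A2 hold, $h=h_\beta$, and $x^*=\lim x^k$. The first measures progress in the time scale $\sum\lambda_j$. Combining a bound for averaged iterates with an error bound is familiar from restarted methods [1]. Here we need a bound on the iterates themselves, and nonnegativity supplies it.

**LEMMA 3.5.** *There are $T>0$ and $\vartheta<1$ such that, for all large $k$,*

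$$\sum_{j=k}^{m-1}\lambda_j\ge T\quad\Longrightarrow\quad r_m\le\vartheta r_k.$$

*Proof.* Suppose that $\Lambda=\sum_{j=k}^{m-1}\lambda_j\ge1$. Let $\bar y$ and $\bar z$ be the averages of $y^j$ and $z^j=x^j-x^*$ over $k\le j<m$, with weights $\lambda_j/\Lambda$. The constants below are independent of $k$ and $m$.

By (5) with $u=x^*$,

$$\sum_j\lambda_jE_j\lesssim r_k^2-r_m^2.\tag{13}$$

Since $\|d^j\|^2\lesssim E_j$, the Cauchy–Schwarz inequality gives $\|\bar y-x^*-\bar z\|\lesssim r_k/\sqrt\Lambda$. In particular, $\|\bar y-x^*\|\lesssim r_k$.

Put $u=[\bar y-F(\bar y)/(2L)]_+$. Then $\|u-x^*\|\lesssim r_k$. The projection inequality gives $\langle F(\bar y),\bar y-u\rangle\ge2L\|\bar y-u\|^2$. Summing (5) with this $u$, we find

$$L\|\bar y-u\|^2\le\langle F(u),\bar y-u\rangle\le\frac{\|x^k-u\|^2}{2(1-t)\Lambda}\lesssim\frac{r_k^2}\Lambda.$$

Now $\|\min\{\bar y,F(\bar y)\}\|\lesssim\|\bar y-u\|$. By A2, there is a point $v\in S$ with $\|\bar z-(v-x^*)\|\lesssim r_k/\sqrt\Lambda$. Lemma 2.2 gives $\langle\bar z,v-x^*\rangle\le\varepsilon_kr_k\|v-x^*\|$. These two estimates imply

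$$\|\bar z\|\lesssim(\Lambda^{-1/2}+\varepsilon_k)r_k.\tag{14}$$

For $i\notin B$ we have $z_i^j\ge0$, so the average of $|z_i^j|$ equals $\bar z_i$. For $i\in B$, (7) gives $|g_i^j|\lesssim\sqrt{E_j}$. By (4) and (13),

$$|z_i^j-\bar z_i|\le\sum_{l=k}^{m-1}\lambda_l|g_i^l|\lesssim\sqrt{\Lambda(r_k^2-r_m^2)}.$$

Since $r_m$ is at most the average of $\|z^j\|_1$, (14) yields

$$r_m\le C(\Lambda^{-1/2}+\varepsilon_k)r_k+C\sqrt{\Lambda(r_k^2-r_m^2)}.$$

Choose $T\ge1$ with $CT^{-1/2}\le1/8$, and let $k$ be so large that $C\varepsilon_k\le1/8$. It suffices to consider the first $m$ with $\Lambda\ge T$, for which $\Lambda\le T+\bar\lambda$. Then either $r_m\le r_k/2$, or

$$r_k^2-r_m^2\ge\frac{r_k^2}{16C^2(T+\bar\lambda)}.\qquad\square$$

The function $\Psi$ vanishes at spurious stationary points, so it has no positive lower bound in terms of the distance to $S$. Along the iterates, however, such a bound holds.

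**LEMMA 3.6.** *Suppose that $W_k=o(r_k^2)$, which is automatic if $N=\emptyset$. Then $E_k\gtrsim r_k^{2+\beta}$. If $J=\emptyset$, then $E_k\gtrsim r_k^2$.*

*Proof.* By A2 and Lemma 2.2, there is a constant $\eta>0$ such that each large $k$ admits an index $i$ with

$$|\min\{x_i^k,F_i(x^k)\}|\ge\eta r_k.$$

Since $W_k=o(r_k)$, this index lies in $K$. If $J=\emptyset$, then $i\in B$ and $\Psi(x^k)\gtrsim r_k^2$.

For the general case, write $u=x^k$ and $r=r_k$. Suppose that $\Psi(u)\le\epsilon r^{2+\beta}$ for arbitrarily large $k$, where $\epsilon<\eta^{2+\beta}$. Then

$$F_i(u)\le-\eta r,\qquad u_i\le(\epsilon/\eta^2)^{1/\beta}r.\tag{15}$$

We choose $\delta\in(0,1)$, then $\delta'\le t\delta/4$, and then $\epsilon$, each small enough to obtain a contradiction. Constants denoted by $C$ do not depend on these three numbers.

Let $m<k$ be the last index with $\|x^m-u\|>\delta r$. For fixed $j$ we have $\|x^j-x^k\|\to r_j>0$. Hence $m$ exists for large $k$ and tends to infinity with $k$.

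We first show that the step from $x^m$ lands very close to $u$. For $m<j\le k$ we have $r_j\le2r$. The indices in $N$ and $J$ contribute $o(r^2)$ to $\Psi(x^j)$, and those in $B$ contribute at most $C(\Psi(u)+\delta^2r^2)$. By (8), $\|d^j\|\le(C\delta+o(1))r$. We can therefore fix $\delta$ so that

$$g_i^j\le-\eta r/2\qquad(m<j\le k).$$

By (4), $u_i\ge(1-t)(\eta r/2)\sum_{m<j<k}\lambda_j$. Thus (15) bounds this sum by $C\epsilon^{1/\beta}$. Since $\|g_K^j\|\le Cr$ by (9), and $W_j=o(r)$,

$$\|x^{m+1}-u\|\le(C\epsilon^{1/\beta}+o(1))r\le\delta'r.\tag{16}$$

The step length $\ell=\|x^{m+1}-x^m\|$ is consequently at least $\delta r/2$.

If $N\ne\emptyset$, then (9) and (10) give $\ell\lesssim\lambda_mr_m+W_m=o(r_m)$. As $r_m\le2r+\ell$, we get $\ell=o(r)$, a contradiction.

It remains to exclude such a jump when $N=\emptyset$. Write $g,y,d,E$ for the quantities at step $m$. Lemma 3.1 gives

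$$\|g\|\ell\le(1-t)E,\qquad\delta r/2\le\ell\le\|d\|\le\sqrt{\bar\lambda E}.\tag{17}$$

In particular, $\langle g,x^{m+1}-y\rangle\ge tE$. Also $\delta'r\le t\ell/2$. By monotonicity and (16),

$$\langle F(u),u-y\rangle\ge\langle g,u-y\rangle\ge tE-\|g\|\delta'r\ge tE/2.\tag{18}$$

We estimate the left side by coordinates. For $l\in B$, we have $|F_l(u)|\le C\sqrt{\Psi(u)}=o(r)$ and $|u_l-y_l|\le3\|d\|$. By (17), these terms total $o(E)$.

For $l\in J$, Lemma 3.2 and (4) give

$$y_l\le Cx_l^m\le Cx_l^{m+1}/t\le C(u_l+\delta'r)/t.$$

Moreover, $|F_l(u)|\le Lr$ and $u_l\le r$, and so

$$u_l|F_l(u)|\le\big(r^{2-\beta}\Psi(u)\big)^{1/2}\le\sqrt\epsilon\,r^2.$$

Thus (18) yields $tE/2\le o(E)+C(\sqrt\epsilon+\delta')r^2$. For small $\delta'$ and $\epsilon$, this contradicts the bound $E\ge\delta^2r^2/(4\bar\lambda)$ from (17). □

We can now classify the rates.

**THEOREM 3.7.** *Suppose that A1 and A2 hold and that $h=h_\beta$ with $1\le\beta<2$. Let $x^*$ be the limit of an infinite run.*

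1. *If $F(x^*)=0$, then $r_k=O(k^{-1/\beta})$. The convergence is linear if $x^*>0$.*
2. *If $F(x^*)\ne0$, then exactly one of the following alternatives holds.*

   *(Fast) $\sum\lambda_k<\infty$. The convergence is linear if $\beta=1$, and $r_k\asymp k^{-1/(\beta-1)}$ if $\beta>1$.*

   *(Slow) $W_k=o(r_k^p)$ for every $p$, and*
   $$k^{-1/2}\lesssim r_k\lesssim k^{-1/(2+\beta)}.$$
   *If $x^*$ is strictly complementary, then $r_k\asymp k^{-1/2}$.*

*Proof.* We first show that, for $p>0$,

$$\lambda_k\gtrsim r_k^p\quad\Longrightarrow\quad r_k\lesssim k^{-1/p}.\tag{19}$$

Take $k_0$ large, and let $k_{j+1}$ be the first index with $r_{k_{j+1}}\le\vartheta r_{k_j}$. For $k_j\le k<k_{j+1}$ we have $\lambda_k\gtrsim r_{k_j}^p$. By Lemma 3.5, $k_{j+1}-k_j\lesssim r_{k_j}^{-p}$. Summing these geometrically growing bounds, we get $k\lesssim r_{k_j}^{-p}\le r_k^{-p}$ for $k_j\le k<k_{j+1}$. This proves (19).

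Let $F(x^*)=0$. Then $\|g\|\lesssim r$ by (9), so Lemma 3.6 gives $\lambda\gtrsim r^\beta$, and (19) applies. If $x^*>0$, the same lemma gives $\lambda E\gtrsim r^2$. Then (5) yields linear convergence.

Let $F(x^*)\ne0$, and suppose that $W_k\le\zeta_k$ for infinitely many $k$. Lemma 3.4 gives $W_k=o(r_k^p)$ and the lower bound on $r_k$. By (10) and Lemma 3.6, $\lambda\gtrsim r^{2+\beta}$, and $\lambda\gtrsim r^2$ if $J=\emptyset$. The upper bounds follow from (19).

Otherwise $r\asymp W$. The indices in $K$ contribute $O(W^2)$ to $\Psi(x)$. Since $\beta<2$, (8) and (10) give

$$W-W^+\asymp\lambda\asymp W^\beta.$$

Hence $\sum\lambda_k<\infty$. The stated rates follow directly when $\beta=1$, and from Lemma 2.1 when $\beta>1$. □

## 4. Sharpness of the rates

In this section the subproblems are solved exactly and $c_k=c$ is constant. By (7),

$$\lambda=\frac{\sum_iD_ig_i^2}{\sum_ig_i^2}<c.\tag{20}$$

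**THEOREM 4.1.** *Let $h=h_\beta$, $c\le1$ and $0<a\le(1+c)/(1+2c)$. Put*

$$b=\frac{1+c}{(1+2c)a}\ge1,$$

*and let $x^0>0$ be any point with $x_1^0\ne1$.*

1. *For $F(x)=(x_1-1,\ ax_2,\ x_3+1)$, we have $r_k\asymp k^{-1/\min\{2b,\,2+\beta\}}$.*
2. *For $F(x)=(x_1-1,\ ax_2)$ and $b>1$, we have $r_k\asymp k^{-1/\min\{2b-2,\,\beta\}}$.*

*Consequently, a rate $r_k\asymp k^{-p}$ occurs for some problem satisfying A1 and A2 if and only if*

$$p\in\Big[\frac1{2+\beta},\frac12\Big]\cup\Big[\frac1\beta,\infty\Big).$$

*Proof.* The solutions are $(1,0,0)$ and $(1,0)$, respectively. Put $z=x_1-1$ and $\mu=(1-t)\lambda$. By (7), $g_1=A_1z$ and $g_2=A_2x_2$, where

$$A_1=\frac1{1+D_1}=ab+O(|z|),\qquad A_2=\frac a{1+aD_2}=a+O(x_2).$$

Since $\lambda,A_1,A_2<1$, the projection is inactive in these two coordinates. Hence

$$z^+=(1-\mu A_1)z,\qquad x_2^+=(1-\mu A_2)x_2.\tag{21}$$

Neither quantity ever vanishes. As $x_2\to0$, we have $\sum\lambda_k=\infty$. Telescoping (21) also gives $\sum\lambda_k(|z_k|+x_2^k)<\infty$.

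We claim that $\sum\lambda_k^2<\infty$. In case 1 the slow alternative holds, because $\sum\lambda_k=\infty$. Thus $\lambda\lesssim r^2\lesssim|z|+x_2$, and the claim follows. In case 2, put $R=|z|/x_2$. Since $b>1$, (21) gives $R-R^+\gtrsim\lambda R$. So $R$ is bounded and $\sum\lambda_kR_k<\infty$. By (20),

$$\lambda\asymp R^2+x_2^\beta\lesssim R+x_2,\tag{22}$$

and the claim follows again.

By (21), the increments of $\log|z|-b\log x_2$ are $O(\lambda(|z|+x_2)+\lambda^2)$. They are summable, so $|z|\asymp x_2^b$ and $r\asymp x_2$.

In case 1, $W$ is smaller than every power of $r$, and (8) gives $\lambda\asymp x_2^{\min\{2b,2+\beta\}}$. In case 2, (22) gives $\lambda\asymp x_2^{\min\{2b-2,\beta\}}$. Since $x_2-x_2^+\asymp\lambda x_2$, Lemma 2.1 yields both rates.

Varying $b$ gives all the stated exponents. Theorem 3.7 excludes all others, because $1/(\beta-1)>1/\beta$ when $\beta>1$. □

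The exponent can vary with the parameter even when the problem is fixed. For the entropy and $a=2/3$ in case 1, it equals $(1+2c)/(3+3c)$. This runs through $(1/3,1/2]$ as $c$ runs through $(0,1]$.

We next show that the fast alternative is exceptional. The plan of the proof, a local graph followed by preimages of null sets, follows the saddle avoidance argument of [12].

**THEOREM 4.2.** *Let $F(x)=Mx+q$ be monotone, and suppose that (1) has a unique solution, with $x^*\ne0$ and $F(x^*)\ne0$. Let $h$ be the entropy, with exact subproblems and any constant $c>0$. Then the slow alternative holds for almost every $x^0>0$. In particular, if $x^*$ is strictly complementary, then $r_k\asymp k^{-1/2}$ for almost every $x^0>0$.*

*Proof.* The hypotheses imply that $q\ne0$ and that $F$ has no zero in the orthant. Write $y_i=x_i\exp(-v_i)$. Equation (2) becomes

$$v=q+My+(y-x)/c.$$

Its Jacobian with respect to $v$ is $I+(M+I/c)Y$, where $Y=\operatorname{diag}(y)$. This matrix is nonsingular for $y\ge0$. Indeed, if $\xi$ is a null vector, taking the inner product with $Y\xi$ gives $Y\xi=0$, and then $\xi=0$.

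The equation has the solutions $(x,v)=(0,q)$ and $(x^*,s^*)$. By the implicit function theorem, the map

$$\Phi(x)=x-\lambda(x)g(x)$$

is analytic on the open orthant and extends analytically to neighborhoods of $0$ and $x^*$. At either point, with $s$ denoting the value of $F$ there, $d=0$ and

$$\Phi'=I-sw^\top,\qquad w_j=\frac{s_j(1-\exp(-s_j))}{\|s\|^2}.\tag{23}$$

The iteration map is $G(x)=tx+(1-t)[\Phi(x)]_+$. At each point it agrees with one of the analytic maps $G_P$, $P\subset\{1,\dots,n\}$, obtained by setting the coordinates of $\Phi$ in $P$ to zero. By (23),

$$\det G_P'(0)=t^{|P|}\Big(1-(1-t)\sum_{j\notin P}w_jq_j\Big)\ge t^{|P|+1}>0.$$

Hence each $G_P$ has a nonsingular Jacobian almost everywhere in the open orthant. It follows that preimages of null sets under $G$ are null.

At $x^*$, use the norm

$$\|\xi\|_*^2=\sum_{j\in K}\xi_j^2+\sum_{j\in N}(w_j/s_j)\xi_j^2.$$

For this norm, $sw^\top$ is self-adjoint with eigenvalues $0$ and $\langle w,s\rangle\in(0,1)$. The projection onto the orthant is nonexpansive, and it is inactive on $B$ near $x^*$. Also $s_B=0$. Thus, for $x,x'$ within a small distance $\varrho$ of $x^*$,

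$$\|Gx-Gx'\|_*\le(1+C\varrho)\|x-x'\|_*,\qquad\|(Gx-Gx')_B-(x-x')_B\|\le C\varrho\|x-x'\|_*.\tag{24}$$

For rational $\nu\in(0,1)$, let $Z_\nu$ be the Borel set of points $x>0$ such that $\|G^kx-x^*\|\le\epsilon_\nu\nu^k$ for all $k\ge0$. If $\epsilon_\nu$ is small enough, summing (24) along two such orbits gives

$$\|(x-x')_B\|\le\tfrac12\|x-x'\|\qquad\forall x,x'\in Z_\nu.$$

Two points of $Z_\nu$ that agree outside $B$ therefore coincide. Since $B\ne\emptyset$, Fubini's theorem shows that $Z_\nu$ is null.

Every linearly convergent orbit enters some $Z_\nu$. Its starting point thus lies in a countable union of null sets, and Theorem 3.7 completes the proof. □

## 5. A longer projection step

The slow alternative arises because $\|F(y^k)\|$ stays away from zero, although the projection discards the components of $F(y^k)$ that keep it so. Following the idea of [15, 18], we lengthen the step. Put

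$$\varphi_k(\tau)=\langle g^k,[x^k-\tau g^k]_+-y^k\rangle.$$

This function is nonincreasing, equals $E_k$ at zero, and is eventually negative. Starting from $\tau=\lambda_k$, double $\tau$ as long as $\varphi_k(2\tau)\ge E_k/2$. Use the final value $\tau_k$ in place of $\lambda_k$ in (3). No further values of $F$ are needed.

**THEOREM 5.1.** *Suppose that A1 and A2 hold and that $h$ is the entropy. Every infinite run of the modified algorithm converges to a solution. If that solution is strictly complementary, the convergence is linear.*

*Proof.* If $\tau>\lambda$, then $\varphi(\tau)\ge E/2$. For $\tilde x=[x-\tau g]_+$ and $u\ge0$, the projection inequality gives

$$\|\tilde x-u\|^2\le\|x-u\|^2-\|x-\tilde x\|^2-2\tau\varphi(\tau)-2\tau\langle g,y-u\rangle.$$

Thus (5) holds with $\tau$ in place of $\lambda$. The iterates are bounded, $E_k\to0$, and the steps tend to zero. The proofs of Lemmas 3.2 and 3.3 apply without change.

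Let $J=\emptyset$. By (8), A2 and Lemma 2.2,

$$E\gtrsim\|F_B(x)\|^2+W\gtrsim r^2.$$

Since $\tau\ge\lambda\gtrsim E\gtrsim W$, (4) shows that $W_k$ decreases geometrically.

If $\langle g_N,x_N\rangle>E/4$, then $r^2\lesssim E\lesssim W$. Otherwise, since $g_N\ge0$ for large $k$,

$$E/2>\varphi(2\tau)\ge3E/4-2\tau\|g_B\|^2.$$

As $\|g_B\|^2\lesssim E$ by (7), this gives $\tau\gtrsim1$. Then (5) reduces $r^2$ by a fixed factor.

In both cases $r_{k+1}^2\le\max\{\nu r_k^2,C\nu^k\}$ for some $\nu<1$, which implies linear convergence. □

## 6. A test problem

The first experiment in [9] uses $F(x)=Mx-(1,\dots,1)^\top$, where $M$ is upper triangular with ones on the diagonal and twos above it. This mapping is monotone. For $n\ge2$, the unique solution is $x^*=(0,\dots,0,1)$, and $F(x^*)=(1,\dots,1,0)$. Here the exceptional set and the asymptotic constant can be computed.

**PROPOSITION 6.1.** *For this problem, use the entropy with exact subproblems and a constant $c\le1$. Put $D=c/(1+c)$. If $x_n^0=1$, the convergence is linear. Otherwise,*

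$$\lim_{k\to\infty}k\,r_k^2=\frac{(n-1)(1+D)^3}{2(1-t)D}\ge\frac{27}8(n-1).$$

*Proof.* Put $z=x_n-1$. As in (21), $g_n=z/(1+D_n)$ and

$$z^+=\Big(1-\frac{(1-t)\lambda}{1+D_n}\Big)z.$$

If $z_0=0$, then $z_k=0$ for all $k$, and the slow alternative is impossible.

Otherwise $z_k\to0$ forces $\sum\lambda_k=\infty$, so the slow alternative holds. Then $W=o(z^2)$, $D_n\to D$ and $\|g\|^2\to n-1$. By (20),

$$\lambda=\frac{Dz^2}{(n-1)(1+D)^2}(1+o(1)).$$

The increments of $z^{-2}$ therefore tend to $2(1-t)D/((n-1)(1+D)^3)$, which gives the limit. Finally, $(1+D)^3/D\ge27/4$. □

The starting point $(1,\dots,1)$ used for Table 2 of [9] lies on the exceptional hyperplane $x_n=1$. Off this hyperplane, the steps have order $r_k^3$, so a small step can coexist with a much larger error. Our analysis does not explain the low iteration counts reported in [9] for random starting points. Those runs used one Newton step per subproblem and stopped on the size of the step, and we have not tried to reproduce them.

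## 7. Conclusions

For monotone, locally Lipschitz complementarity problems with a local error bound, we have found all the convergence exponents of Han's algorithm with the kernels $h_\beta$, $1\le\beta<2$. They fill the two intervals $[1/(2+\beta),1/2]$ and $[1/\beta,\infty)$. The lower interval is caused by the normalization of the projection step and occurs only when $F(x^*)\ne0$. For the entropy, a doubling rule restores linear convergence at strictly complementary limits.

The results are asymptotic and concern the orthant. We have not determined the rates without an error bound, or the worst rate of the modified algorithm at a degenerate solution.
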